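# Bayesian Network Learning with Small Vertex Cover, One Parent Set at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based learning of a Bayesian network means searching for a directed acyclic graph (DAG) of maximum weight. Harviainen and Koivisto (UAI 2023) solved this problem in time $3^k n^{k+O(1)}$ for $n$-vertex DAGs whose moralized graph has a vertex cover of size $k$. Does their theorem have a simpler proof? We show that the feasible DAGs are described by the paths of an explicit graph in which each arc selects one parent set. Finding a heaviest path proves the theorem, with the better bound $2^k n^{k+O(1)}$. Separately, we use paths to give short proofs of their exact counting and sampling theorems, and to reduce the exponent of $n$ in both from $2k$ to $k$, as they asked.

## 1 INTRODUCTION

To learn the structure of a Bayesian network, one commonly scores the possible parent sets of each vertex and looks for a directed acyclic graph (DAG) with the best overall score. This task is NP-hard [Chickering, 1995], which has led to the study of restricted classes of DAGs; see Grüttemeier and Komusiewicz [2022] for an overview. One tractable class consists of the DAGs whose moralized graph has a vertex cover of size $k$. For fixed $k$, Korhonen and Parviainen [2015] optimized over this class in time $n^{2k+O(1)}$.

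The main theorem of Harviainen and Koivisto [2023, Theorem 1] lowers the time to $3^k n^{k+O(1)}$. Theirs is the only proof of this bound that we know. They also replace $3^k$ by $2^kW$ when the logarithms of the weights are at most $W$ in absolute value. That refinement uses fast subset convolution [Björklund et al., 2007], and it requires integer logarithms or else gives an approximation.

In this paper, we ask how much of this machinery is needed. We retain two of their ideas: guessing the cover together with its order, and scanning the other vertices while remembering a subset of the cover. What we change is the step of the scan. Their step chooses all children of a vertex at once and corrects the weights previously charged to those children. Ours gives one vertex its final parent set. The algorithm then becomes a heaviest-path computation on the input weights, and its correctness is a statement about graphs alone.

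Section 2 fixes the notation. Section 3 contains the whole proof of the main theorem. Sections 4 and 5, on which that proof does not depend, treat counting and sampling. Section 6 concludes.

## 2 PROBLEM FORMULATIONS

Let $V$ be a set of $n$ vertices. In a DAG $G$, we denote the parent set of $v$ by $G_v$ and call $G_v\cup\{v\}$ the *family* of $v$. Given nonnegative local weights $f_v(A)$ for $A\subseteq V\setminus\{v\}$, the weight of a DAG on $V$ is

$$f(G)=\prod_{v\in V}f_v(G_v).$$

We call $A$ a *candidate* for $v$ if $f_v(A)>0$. Following Harviainen and Koivisto [2023], we assume that the input lists the candidates with their weights and has size polynomial in $n$. Arithmetic operations and random draws have unit cost.

For a class $\mathcal C$ of DAGs on $V$, there are three problems:

- $\mathcal C$-BNSL (learning): find the largest value of $f$ on $\mathcal C$.
- $\mathcal C$-BNSC (counting): find the sum $Z$ of $f$ over $\mathcal C$.
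- $\mathcal C$-BNSS (sampling): given that $Z>0$, draw $G\in\mathcal C$ with probability $f(G)/Z$.

### 2.1 STRUCTURAL CONSTRAINTS

The *moralized graph* of $G$ joins two vertices whenever they lie in a common family. By a *cover* of $G$ we mean a vertex cover of its moralized graph. Directly from these definitions,

$$S\text{ is a cover of }G\iff\text{every family of }G\text{ has at most one vertex outside }S. \tag{1}$$

Let $\mathcal V_k$ be the class of DAGs on $V$ that have a cover of size at most $k$. We assume $1\le k<n$, since $\mathcal V_0$ contains only the edgeless graph and $\mathcal V_{n-1}$ contains every DAG.

## 3 MAXIMIZATION

Both earlier algorithms rest on (1), an observation due to Korhonen and Parviainen [2015]. Harviainen and Koivisto [2023] first give each cover vertex its best parent set within the ordered cover. They then add the other vertices one by one. For each, they try every set of children, work out which parents remain legal, and multiply by the ratios of the children's new and old weights.

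We instead choose the *position* of the added vertex in the order. Once the position is fixed, its children need not be chosen together. Each cover vertex can simply wait until the parent it needs is present.

**Theorem 1.** *$\mathcal V_k$-BNSL admits an algorithm with running time $2^k n^{k+O(1)}$.*

*Proof.* Go through the at most $n^k$ lists $L_0$ of $k$ distinct vertices. Let $S$ be the set of vertices in $L_0$, and let $w_1,\dots,w_{n-k}$ be the other vertices. An *$i$-list* is obtained by inserting the single vertex $w_i$ anywhere into $L_0$. The only $0$-list is $L_0$.

A *state* is a pair $(L,X)$ of an $i$-list $L$ and a set $X\subseteq S$. From this state we may either

- *serve* a vertex $v\in S\setminus X$ and move to $(L,X\cup\{v\})$, or
- *serve* $w_{i+1}$ and move to $(L',X)$ for any $(i+1)$-list $L'$.

To serve a vertex $u$ is to give it a candidate parent set $A$ whose members all precede $u$ in the list of the new state. Each such choice is an arc of weight $f_u(A)$.

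Every arc increases $i+|X|$ by one, and a path of $n$ arcs from $(L_0,\emptyset)$ serves every vertex exactly once. Such a path therefore describes a directed graph $G$, and the product of its arc weights is $f(G)$. We claim that, over all $L_0$, the graphs described are exactly the members of $\mathcal V_k$ with positive weight.

Suppose that a path describes $G$, and let $L_i$ be the one $i$-list that it uses. Insert every $w_i$ into $L_0$ at the position it has in $L_i$, breaking ties arbitrarily. In the resulting order of $V$, parents precede their children, so $G$ is acyclic. Every family lies within some $L_i$, so $S$ is a cover by (1).

Conversely, let $G\in\mathcal V_k$ have positive weight. Take a cover $S$, enlarged to size exactly $k$, and a topological order of $G$. Let $L_0$ and $L_i$ be the restrictions of this order to $S$ and $S\cup\{w_i\}$. By (1), every family lies within one of these lists, and the family of $w_i$ lies within $L_i$. Pass through $L_0,L_1,\dots,L_{n-k}$, serving each vertex $u$ with $G_u$ at the first list that contains its family. This path describes $G$.

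For each $L_0$, there are $2^k n^{O(1)}$ states and arcs. Visit the states by increasing $i+|X|$, keeping a heaviest path from $(L_0,\emptyset)$ to each. The heaviest path of $n$ arcs over all $L_0$ gives an optimal DAG. If there is no such path, the optimum is $0$. □

As an example, take $L_0=(a,b,c)$ and the DAG with edges $x\to a\to b\to c$, $x\to c$, and $a\to y\to b$. The path serves $x$, $a$, and $c$ at the list $(x,a,b,c)$, and then serves $y$ and $b$ at the list $(a,y,b,c)$.

The proof needs no distinction between outside vertices with and without children, no auxiliary score functions, no provisional solution, and no inner maximization over sets of children. It also uses no division, so zero weights require no special care. Only products of at most $n$ input weights are formed and compared, so the bound also holds for the bit complexity with rational weights.

Theorem 1 implies Theorem 1 of Harviainen and Koivisto [2023]. It also implies their Corollaries 2 and 3, without subset convolution, rounding, or the factor $W$.

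## 4 COUNTING

Paths can be summed as easily as maximized. In an acyclic state graph, one pass in topological order computes the total weight of the paths from the start to each state. We can then draw a path to a given state proportionally to its weight by walking backwards. At each step, we choose an incoming arc proportionally to its weight times the total at its tail, using binary search on stored prefix sums.

The obstacle is that one DAG may have many covers. Like Harviainen and Koivisto [2023], we restrict attention to covers whose vertices have children. The *core* of a DAG is the set of vertices that have a child, and the other vertices are *sinks*. An *inner cover* is a cover of size at most $k$ contained in the core. Let $N(G)$ be the number of inner covers of $G$.

**Lemma 2.** *Let $G$ be a DAG with core $C$, and let $R$ be the set of parents of its sinks.*

*(i) If $G\in\mathcal V_k$, then $G$ has an inner cover. Every inner cover $S$ satisfies $|C\setminus S|\le k$.*

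*(ii) A set $S\subseteq C$ is a cover of $G$ if and only if it contains $R$ and is a cover of the induced DAG $G[C]$.*

*Proof.* We use (1) throughout. A sink belongs only to its own family. Hence a sink in a cover can be replaced by its parent outside the cover, or dropped if there is no such parent. Repeating this turns a cover of size at most $k$ into an inner cover. For any inner cover $S$, each vertex of $C\setminus S$ has a child in $S$, and no two of them share a child. This proves (i).

For (ii), the families of the core vertices are the families of $G[C]$. The family of a sink already has the sink outside $S$, so it satisfies (1) exactly when all its parents lie in $S$. □

We now guess the core, but leave its vertices outside the cover unnamed.

**Theorem 3.** *$\mathcal V_k$-BNSC admits an algorithm with running time $2^{k^2+\binom k2}(8k+8)^k n^{k+O(1)}$. After preprocessing within the same bound, $\mathcal V_k$-BNSS takes time $n^{O(1)}$ per sample.*

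*Proof.* A *pattern* $\pi$ consists of

- a set $S\subseteq V$ of size at most $k$;
- a set $Q=\{x_1,\dots,x_q\}$ of placeholders, where $0\le q\le k$;
- a DAG $H$ on $S\cup Q$ with cover $S$;
- a set $R\subseteq S$ that contains every sink of $H$.

To *realize* $\pi$, substitute distinct vertices of $V\setminus S$ for the placeholders. Then add the unused vertices as sinks, with parent sets whose union is $R$. In the resulting DAG $G$, the core induces the copy of $H$. By Lemma 2(ii), $S$ is an inner cover of $G$, and $N(G)$ is the number of covers of $H$ that contain $R$ and have size at most $k$. This number depends only on $\pi$, and we denote it by $N(\pi)$.

Conversely, take a DAG $G$ with core $C$ and inner cover $S$, and put $q=|C\setminus S|$. By Lemma 2, the pair $(G,S)$ arises exactly $q!$ times, once for each bijection from $Q$ to $C\setminus S$. Writing $F(\pi)$ for the total weight of the realizations of $\pi$, we obtain

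$$\sum_{G\in\mathcal V_k}f(G)=\sum_\pi\frac{F(\pi)}{q!\,N(\pi)}. \tag{2}$$

To compute $F(\pi)$, let $V\setminus S=\{w_1,\dots,w_m\}$ and use states $(i,X,Y)$ with $X\subseteq Q$ and $Y\subseteq R$. There are two kinds of arcs from $(i-1,X,Y)$:

- Make $w_i$ a sink with a candidate parent set $A\subseteq R$, and move to $(i,X,Y\cup A)$. The weight is $f_{w_i}(A)$.
- Substitute $w_i$ for some $x\in Q\setminus X$, and move to $(i,X\cup\{x\},Y)$. The weight is the product of the local weights, after this substitution, of the families of $H$ that contain $x$.

The latter weight is well defined because no family contains two placeholders. Now $F(\pi)$ is the total weight of the paths from $(0,\emptyset,\emptyset)$ to $(m,Q,R)$, multiplied by the local weights of the families of $H$ that contain no placeholder. Computing it takes time $4^k n^{O(1)}$, as does computing $N(\pi)$ by brute force.

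For given $|S|$ and $q$, we generate the patterns by choosing

- the vertices of $S$ in a topological order, in at most $n^k$ ways;
- the edges within $S$ and from $S$ to $Q$, in at most $2^{\binom k2+k^2}$ ways;
- at most one parent in $Q$ for each vertex of $S$, in at most $(k+1)^k$ ways;
- the set $R$, in at most $2^k$ ways.

We discard invalid outcomes and remove duplicates by sorting. Multiplying the bounds gives the stated running time.

To sample, draw $\pi$ proportionally to its term in (2), and then draw a path proportionally to its weight. Each pair $(G,S)$ has probability $f(G)/(N(G)Z)$, so $G$ has probability $f(G)/Z$. □

Since $k^2+\binom k2\le\binom{2k}2$ and $k+1\le n$, this implies the counting bound $2^{\binom{2k}2}12^k n^{2k+O(1)}$ of Harviainen and Koivisto [2023, Theorem 9]. For fixed $k$, it gives the quadratic speedup of counting and sampling that they left open.

## 5 SAMPLING

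The sampler of Harviainen and Koivisto [2023, Theorem 13] depends more mildly on $k$ than Theorem 3 does. It takes time $(4\mathrm en/k)^{2k}n^{O(1)}$ for preprocessing and expected time $4^k n^{O(1)}$ per sample. Its analysis uses layerings of the core, subset convolution, and an extremal bound on the number of decompositions of a DAG.

Two known ideas let us avoid all three. First, we dismantle a DAG one sink at a time, in the manner of Prüfer codes; see Steinsky [2003] for such a code for DAGs. Second, we let DAGs with many covers have cheap trials, in the spirit of the self-adjusting coverage algorithm of Karp et al. [1989].

**Theorem 4.** *After preprocessing in time $(3\mathrm en/k)^{2k}n^{O(1)}$, $\mathcal V_k$-BNSS takes expected time $4^k n^{O(1)}$ per sample.*

*Proof.* Go through the pairs $S\subseteq C\subseteq V$ with $|S|\le k$ and $|C\setminus S|\le k$. There are at most $\big(\sum_{j\le k}\binom nj\big)^2\le(\mathrm en/k)^{2k}$ of them. For each pair, order $V$ so that the vertices outside $C$ come first.

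For $D\subseteq U\subseteq V$, let $\mathcal G(U,D)$ consist of the DAGs on $U$ in which every parent set is a candidate contained in $C$, every family has at most one vertex outside $S$, and every vertex of $D$ has a child. Thus $\mathcal G(V,C)$ consists of the positive-weight DAGs with core $C$ and cover $S$.

For nonempty $U$, classify the DAGs in $\mathcal G(U,D)$ by their smallest sink $v\in U\setminus D$ and its parent set $A$. Here $A$ ranges over the candidates for $v$ that lie in $U\cap C$ and satisfy $|(A\cup\{v\})\setminus S|\le1$. A sink is the smallest one exactly when every smaller vertex has a child. Hence deleting $v$ is a bijection from the class of $(v,A)$ onto $\mathcal G(U\setminus\{v\},D')$, where

$$D'=\big(D\cup\{u\in U:u<v\}\big)\setminus A.$$

This set of DAGs is empty unless $D'\subseteq C$. When $D'\subseteq C$, add an arc of weight $f_v(A)$ from $(U,D)$ to $(U\setminus\{v\},D')$. By induction, the paths from $(V,C)$ to $(\emptyset,\emptyset)$ correspond bijectively to $\mathcal G(V,C)$, with weights preserved.

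As long as $U\not\subseteq C$, the condition $D'\subseteq C$ forces $v=\min U$. Therefore at most $n2^{|C|}+3^{|C|}\le(n+1)9^k$ states are reachable. We can thus compute the path totals for all pairs $(S,C)$ within the preprocessing bound.

A *trial* draws $(S,C)$ proportionally to its total and then draws a path, in polynomial time. By Lemma 2(i), it yields each pair of a DAG $G\in\mathcal V_k$ and an inner cover $S$ with probability $f(G)/Z'$, where $Z'=\sum_{G\in\mathcal V_k} N(G)f(G)$. The trial then scans the subsets of $C$ that follow $S$ in binary counting order. It rejects as soon as it meets an inner cover of $G$, and it accepts if it meets none.

Each $G$ is accepted with exactly one $S$, its last inner cover. So the accepted DAGs have the right distribution, and the expected number of trials is $Z'/Z$.

For a fixed $G$, the scans from its different inner covers do not overlap, and $C$ has at most $4^k$ subsets. The trials of all pairs $(G,S)$ therefore cost $4^k n^{O(1)}$ in total. Hence the expected cost of one trial is at most $(Z/Z')\,4^k n^{O(1)}$. Whether a trial is run depends only on the earlier trials, so the expected total cost is this quantity times $Z'/Z$. □

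## 6 CONCLUDING REMARKS

We proved the maximization theorem of Harviainen and Koivisto [2023] by describing the feasible DAGs as paths that select one parent set per arc. The simpler algorithm also lowers the factor $3^k$ to $2^k$ for arbitrary weights. Similar path descriptions yield their exact counting and sampling theorems with improved bounds. We did not revisit their hardness results or their results on approximate counting.

All three problems now have algorithms with exponent $k+O(1)$, but counting and sampling pay a factor $2^{O(k^2)}$ for it. Can they, too, be solved in time $2^{O(k)}n^{k+O(1)}$?

## References

Andreas Björklund, Thore Husfeldt, Petteri Kaski, and Mikko Koivisto. Fourier meets Möbius: fast subset convolution. In *STOC 2007*, pages 67–74, 2007.

David Maxwell Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer, 1995.

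Niels Grüttemeier and Christian Komusiewicz. Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. *J. Artif. Intell. Res.*, 74:1225–1267, 2022.

Juha Harviainen and Mikko Koivisto. Revisiting Bayesian network learning with small vertex cover. In *UAI 2023*, PMLR 216, pages 819–828, 2023.

Richard M. Karp, Michael Luby, and Neal Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10(3):429–448, 1989.

Janne H. Korhonen and Pekka Parviainen. Exact learning of bounded tree-width Bayesian networks. In *AISTATS 2013*, PMLR 31, pages 370–378, 2013. (Earlier use of orders on small bags of vertices to enforce acyclicity, as our lists do.)

Janne H. Korhonen and Pekka Parviainen. Tractable Bayesian network structure learning with bounded vertex cover number. In *NIPS 2015*, pages 622–630, 2015.

Bertran Steinsky. Efficient coding of labeled directed acyclic graphs. *Soft Computing*, 7(5):350–356, 2003.

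Changhe Yuan, Brandon M. Malone, and XiaoJian Wu. Learning optimal Bayesian networks using A* search. In *IJCAI 2011*, pages 2186–2191, 2011. (Earlier formulation of unconstrained structure learning as a path problem.)
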